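# An All-or-Nothing Law for the Accuracy of Subquadratic Alternatives to Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ documents, one attention head finds the most similar document for each of them in about $n^2$ time. Alman and Yu showed, under the Orthogonal Vectors Conjecture, that every truly subquadratic model must make mistakes on such tasks. But fast models are meant to make some mistakes in exchange for speed. We ask what the exchange rate is.

We prove, with no complexity assumption, that giving up accuracy never lowers the cost per correct answer by a polynomial factor. Brute force pays about $n$ per answer. Suppose that some algorithm pays $n^{1-\varepsilon}$ for all logarithmic vocabulary sizes, even if it answers a polynomially small fraction of the documents, and only within a constant factor. We turn it into an algorithm that answers all but $K$ documents exactly, in time $n^{2+\eta}/K^{\varepsilon}$, for every $K$ and every $\eta>0$. The same holds for softmax attention with squared error, and the best possible $\varepsilon$ is the same for all these tasks. So either brute force on a subset of the documents is essentially optimal at every time budget, or truly subquadratic time suffices for all but $n^{\delta}$ documents, for every $\delta>0$.

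## 1 Introduction

An attention head receives queries $q_i$, keys $k_j$ and values $v_j$, and returns

$$y_i=\sum_{j=1}^n p_{ij}v_j,\qquad p_{ij}=\frac{\exp\langle q_i,k_j\rangle}{\sum_{j'}\exp\langle q_i,k_{j'}\rangle}\qquad (i=1,\dots,n).$$

Direct evaluation takes quadratic time. This cost has motivated fast approximations of attention, as well as replacements such as state space models.

Alman and Yu [AY25] proved a limitation that covers both approaches. Under the Orthogonal Vectors Conjecture (OVC), no truly subquadratic algorithm finds the most or least similar pair among $n$ documents. They concluded that a loss of accuracy is unavoidable.

That conclusion leaves the size of the loss open. A model produces one output per token and is usually judged by how many outputs are right. The hard instances of [AY25] can turn on a single pair, so a model could fail on them and still be right about 99.9% of the documents. We therefore ask:

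> *Can a model lower its cost per correct answer by settling for fewer correct answers?*

One might expect so. A model that needs only a few correct answers may choose the easiest documents, and may ignore all documents that have no good match. We show that this freedom gives no polynomial advantage.

### 1.1 Document Similarity with Partial Credit

**Documents.** As in [AY25], a document is a nonzero bag-of-words vector in $\{0,1\}^\ell$, and $\cos(a,b)=\langle a,b\rangle/(\|a\|\|b\|)$. Throughout, $\ell\le c\log n$ for a constant $c\ge1$.

**Problem Statement.** Fix a constant $\gamma\ge1$. We study three tasks with $n$ outputs each.

1. **$\gamma$-AllMSD.** Given query documents $a_1,\dots,a_n$ and key documents $b_1,\dots,b_n$, name a key for each query. The answer $j$ to query $i$ is correct if $\cos(a_i,b_j)\ge\gamma^{-1}\max_{j'}\cos(a_i,b_{j'})$.
2. **$\gamma$-AllLSD.** The input is the same, and $j$ is correct if $\cos(a_i,b_j)\le\gamma\min_{j'}\cos(a_i,b_{j'})$.
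3. **ATT.** Given $q_i,k_j\in[-c,c]^\ell$ and $v_j\in[-1,1]$, output an estimate $\hat y$ of the attention output $y$.

The *exact* similarity tasks have $\gamma=1$. In their *monochromatic* versions there is one list, and each document is compared with all the others.

**Score.** An algorithm for a similarity task has *score* $G$ if, on every input, it gives at least $G$ correct answers in expectation. An algorithm for ATT has score $G$ if

$$\mathbb E\|\hat y-y\|^2\le\|y\|^2-G\qquad\text{on every input with }\|y\|^2\ge n/2 .$$

Thus its score is its improvement over the estimate $\hat y=0$. It is not tested on inputs whose output is tiny.

Brute force on $O(G)$ random rows achieves score $G\le n/2$ in time $\tilde O(Gn)$.

**Definition 1.1.** A task has *speedup* $\varepsilon>0$ if there is $\beta\ge0$ such that, for every $c$, some algorithm has time $O(n^{1+\beta})$ and score $\Omega(n^{\beta+\varepsilon})$.

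Necessarily $\varepsilon\le1$. As in OVC, the exponent may not depend on $c$. Savings that vanish as $c$ grows are known [AW15].

### 1.2 Main Results

**Main Results: Accuracy amplification.** A speedup at any accuracy carries over to nearly perfect accuracy.

**Theorem 1.2.** *Suppose that $\gamma$-AllMSD, $\gamma$-AllLSD or ATT has speedup $\varepsilon$. Then for all constants $c\ge1$ and $0<\eta\le1$, and every $1\le K\le n$, the following can be computed with high probability in time*

$$O\!\left(n^{2+\eta}/K^{\varepsilon}\right):$$

- *all but $K$ answers of exact AllMSD and exact AllLSD, including the monochromatic versions;*
- *all but $K$ entries of the output of ATT, each within $n^{-\eta/11}$.*

For example, suppose a near-linear-time model always finds a 100-approximate best match for just $n^{0.1}$ documents. Then exact best matches for all but $n^{0.01}$ documents can be found in time $n^{1.999+\eta}$.

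Taking $K$ close to $n$ shows that the conversion loses nothing in the exponent.

**Corollary 1.3.** *The supremum of the achievable speedups (zero if there are none) is the same for all three tasks and all constants $\gamma$. For the similarity tasks, it is unchanged if a $1-o(1)$ fraction of the answers must be exactly right.*

The dependence on $K$ also meets a known limit. Under OVC, allowing $K$ errors saves at most a factor of about $K$ (Section 2.1), and Theorem 1.2 attains this when $\varepsilon=1$.

**Corollary 1.4 (All or nothing).** *Exactly one of the following holds.*

1. *None of the three tasks has a speedup. That is, for all $\beta\ge0$ and $\varepsilon>0$, there is a $c$ for which time $O(n^{1+\beta})$ cannot achieve score $\Omega(n^{\beta+\varepsilon})$.*
2. *For every $\delta>0$ there is $\varepsilon>0$ such that, for every $c$, all the tasks in Theorem 1.2 can be solved on all but $n^\delta$ rows in time $O(n^{2-\varepsilon})$, with inverse-polynomial tolerance for ATT.*

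The first case holds under the Hitting Set Conjecture. It also holds if some efficiently samplable way of planting an orthogonal pair needs near-quadratic time (Proposition 3.7). We do not derive it from OVC alone, which concerns algorithms that make no errors.

For a single list of documents we obtain a version with a weaker exponent.

**Theorem 1.5.** *Let $0<\varepsilon\le1$ and $0\le\alpha<\varepsilon/3$. Suppose that, for every $c$, monochromatic $\gamma$-AllMSD has an algorithm with time $O(n^{2-\varepsilon})$ and score $n^{1-\alpha}$. Then the second case of Corollary 1.4 holds. The same is true for monochromatic $\gamma$-AllLSD.*

**Main Results: Representational strength.** For comparison, Section 4 records that one attention head answers every query exactly.

**Proof idea.** It is not hard to turn a speedup into an algorithm for inputs in which *every* query has a match. The difficulty is an input in which only $n^\delta$ queries have one, since the algorithm may ignore all of them. Adding artificial matches does not help if the algorithm can tell them from the real ones.

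We use real matches from the same input as *decoys*, and run the algorithm on small batches that consist mostly of decoys. An undiscovered match that falls into a batch looks like one more decoy, so it cannot be singled out and ignored. To keep the full exponent, we obtain the decoys recursively. This biases them, and an Occam's razor argument shows that the bias is harmless.

### 1.3 Related Work

**Hardness of attention.** Alman and Song [AS23] proved hardness for inverse-polynomial entrywise error. Haverbeck et al. [HAP+26] extended it to every nontrivial constant additive or relative guarantee, including relative error in Schatten norms. Their reduction makes the output nearly zero except on rows that have a close key, and there may be only one such row. These results do not determine how many rows a fast algorithm can get right.

**Hardness of similarity search.** Approximation hardness for a single best pair comes from distributed PCPs [ARW17, Rub18], and from [KM20] in the monochromatic case. The closest earlier work is by Rohatgi [Roh19], who studied finding $k$ orthogonal pairs when $2k$ are promised. He proved an $n^{2-o(1)}/k$ lower bound under OVC and near-quadratic lower bounds under the Hitting Set Conjecture. Our Theorem 3.3 supplies a reduction from inputs with few matches to inputs in which every query has one. To our knowledge, no such reduction was known.

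**Amplification.** Algorithms that compute some entries of a matrix product can be corrected by using linearity [HS25]. Best-match search has no evident structure of that kind. Hiding a challenge among solved instances is familiar from direct product theorems [IJKW10], although here the solved instances must come from the worst-case input itself. We also use Occam's razor [BEHW87], and our recursion on random samples is in the spirit of Clarkson [Cla95].

**Other tools.** The surrounding reductions adapt the block encoding of Chen and Williams [CW19] and Goldreich–Levin decoding [GL89, Lev93]. They also use random shifts to create a clear winner, as in [MPX13], and Gumbel sampling through inner product search [MLE17]. See [ZSPA26] for recent reductions from attention to vector search.

## 2 Preliminaries

**Notation.** Algorithms are randomized and run on a word RAM, with $O(\log n)$-bit numerical inputs. We assume $n$ is large in terms of all constants. The notation $\tilde O$ hides powers of $\log n$. "With high probability" means with failure probability at most $n^{-C}$, for any prescribed constant $C$. We identify binary vectors with sets.

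We often use the following Chernoff bound. A sum of independent $[0,1]$-valued variables with mean at most $\mu$ reaches $2\mu$ with probability at most $e^{-\mu/3}$.

### 2.1 Fine-Grained Complexity

An *instance* consists of queries $a_1,\dots,a_n$ and keys $b_1,\dots,b_n$ in $\{0,1\}^\ell$. Key $j$ is a *partner* of query $i$ if $\langle a_i,b_j\rangle=0$. A query is *matchable* if it has a partner, and *solved* once we have found one. We always check claimed partners and discard false claims.

OVC states that there is no $\varepsilon>0$ such that, for every $c$, time $O(n^{2-\varepsilon})$ suffices to decide whether some query is matchable. The Hitting Set Conjecture [AVW16] states the same about deciding whether all queries are matchable. We read both as applying to randomized algorithms. We do not use the Strong Exponential Time Hypothesis, which has recently been reported refuted (see [CMZ26, §1.3]).

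**Definition 2.1.** *TotalOV* asks to solve all queries with probability at least $2/3$, under the promise that all are matchable. *FindOV with $K$ errors* has no promise, and asks to solve all but at most $K$ matchable queries with high probability.

An algorithm for FindOV with $1\le K<n$ errors decides whether some query is matchable in $O(K)$ calls: split the queries into groups of size $\lfloor n/(K+1)\rfloor$ and repeat each query $K+1$ times. Such a duplication argument appears in [Roh19].

**Definition 2.2.** A problem with $n$ outputs is *$\varepsilon$-correctable* if, for all constants $c$ and $\eta>0$ and every $0<K\le n$, it can be solved with at most $K$ errors, with high probability, in time $O(n^{2+\eta}/K^\varepsilon)$.

For $K\le1$, brute force meets this bound.

### 2.2 Encoding Orthogonality as Similarity

**Theorem 2.3** ([Rub18, Theorem 3.1]). *For every $2\le T\le\ell$, disjointness on $[\ell]$ has a polynomial-time protocol of the following form. Merlin sends Alice $O(\ell\log T/T)$ bits, Alice and Bob toss $O(\log\ell)$ shared coins, and Bob sends Alice $O(T\log T)$ bits. For disjoint sets, some message of Merlin makes Alice always accept. For intersecting sets, every message makes her accept with probability at most $1/2$.*

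We use the following standard consequence.

**Lemma 2.4.** *Fix $c,\Gamma\ge1$ and $0<\eta\le1/4$, and put $I=\lceil24\Gamma\ln n\rceil$. There are a constant $B$, a number $L\le n^\eta$, and a randomized $\tilde O(nL)$-time map from instances to sets $x_i$ and $z_{j,\mu}$, for $i,j\in[n]$ and $\mu\in[L]$, such that:*

1. *The vocabulary has size $O(\log n)$, every $x_i$ has size $I$, and every $z_{j,\mu}$ has size $BI$.*
2. *If $j$ is a partner of $i$, then $x_i\subseteq z_{j,\mu}$ for some $\mu$.*
3. *With probability at least $1-1/n$, all non-partners $i,j$ and all $\mu$ satisfy $|x_i\cap z_{j,\mu}|\le I/\Gamma$.*

*Proof.* Choose the constant $T$ so that Merlin has $L\le n^\eta$ possible messages. Repeat the steps after his message $\lceil\log_2 2\Gamma\rceil$ times. The soundness becomes $1/(2\Gamma)$, and Bob's message ranges over a set $[B]$ of constant size.

Draw $I$ independent coin strings. Let $x_i$ contain $(t,w)\in[I]\times[B]$ if Bob, holding $a_i$, sends $w$ on the $t$-th string. Let $z_{j,\mu}$ contain $(t,w)$ if Alice, holding $b_j$ and $\mu$, accepts $w$ on that string. Pad each $z_{j,\mu}$ to size $BI$ from a common pool of $BI$ new words.

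Items 1 and 2 are immediate. Each of the at most $n^3$ conditions in item 3 fails with probability at most $e^{-I/(6\Gamma)}\le n^{-4}$. ∎

## 3 Accuracy Amplification for Document Similarity

We prove that a speedup gives a fast algorithm for TotalOV, that such an algorithm makes FindOV correctable, and that this makes all our tasks correctable. The two steps specific to attention are in Appendix A.

### 3.1 From a Few Correct Answers to TotalOV

**Lemma 3.1.** *Suppose a procedure takes a TotalOV instance and any list of $N\ge n$ of its queries, with repetitions allowed. Suppose it runs in expected time $T\ge N$ and finds partners for at least $G$ list positions in expectation. Then TotalOV can be solved in time $\tilde O(TN/G)$.*

*Proof.* Let $W$ be the set of unsolved queries. Fill the list by cycling through $W$, so that each query occurs at most $2N/|W|$ times. One call solves at least $G|W|/(2N)$ distinct queries in expectation. After $O((N/G)\log n)$ calls, $\mathbb E|W|\le1/10$. Stop if the running time exceeds ten times its expected bound. By Markov's inequality, the failure probability is at most $1/5$. ∎

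**Lemma 3.2.** *If one of the three tasks has speedup $\varepsilon$, then for every $\varepsilon'<\varepsilon$ and every $c$, TotalOV can be solved in time $O(n^{2-\varepsilon'})$.*

*Proof.* For $\gamma$-AllLSD, use the queries $(a_i,1,0)$ and keys $(b_j,0,1)$, with $N=n$. Every query has minimum cosine zero, so every correct answer is a partner.

For $\gamma$-AllMSD, apply Lemma 2.4 with $\Gamma=2\gamma$, afresh in each call. Use the sets $x_i$ as queries and all $N=nL$ sets $z_{j,\mu}$ as keys. Every query has maximum cosine $B^{-1/2}$. When item 3 holds, keys that come from non-partners have cosine at most $B^{-1/2}/(2\gamma)$. So every correct answer reveals a partner.

In both cases Lemma 3.1 applies with $T=\tilde O(N^{1+\beta})$ and $G=\Omega(N^{\beta+\varepsilon})$. Appendix A.1 gives the same for ATT, up to logarithmic factors, with $N\le2nL$. The resulting time is $\tilde O(N^{2-\varepsilon})$, and $\eta$ can be taken arbitrarily small. ∎

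### 3.2 From TotalOV to Few Errors

This is the main step.

**Theorem 3.3.** *Let $0<\varepsilon\le1$. If TotalOV can be solved in time $O(n^{2-\varepsilon})$ for every $c$, then FindOV is $\varepsilon$-correctable.*

Fix an instance and a constant $\eta>0$, and put

$$\Delta=\lceil n^\eta\rceil,\qquad s=\lceil2/\eta\rceil,\qquad\kappa=\frac1{36s^2}.$$

A *batch* of size $M$ is a list of $M$ queries and a list of $M$ keys from the instance, with repetitions allowed. We first relax the promise of TotalOV slightly.

**Lemma 3.4.** *For $\Delta\le M\le n$ there is a procedure $\mathcal F$ that runs in time $\tilde O(M^{2-\varepsilon})$ on every batch of size $M$. It treats the query positions symmetrically, and likewise the key positions. If at most $M/\Delta$ query positions have no partner in the batch, it solves at least $M/(2s)$ positions in expectation.*

*Proof.* Shuffle both lists uniformly. Form $\lfloor M/s\rfloor$ disjoint groups of $s$ queries, and concatenate each group into one vector of length $s\ell$. For each key $b$ and each $t\in[s]$, create a vector with $b$ in block $t$ and zeros elsewhere. A partner for a group reveals a partner for one of its members.

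Repeat group vectors until both lists have length $sM$, and run the TotalOV algorithm, stopping it at its time bound. This is allowed because $s\ell=O(\log M)$.

Under the hypothesis of the lemma, a given group has no partner with probability at most $\Delta^{-s}\le n^{-2}$. So the promise holds with probability at least $1-1/n$. The expected number of solved positions is at least $\frac23(1-\frac1n)\lfloor M/s\rfloor\ge M/(2s)$. ∎

**Passes.** Suppose $g=M/\Delta$ is an integer, and let $W$ be a set of at least $g$ queries. A *decoy list* $D$ is a sequence of $M-g$ pairs from $[n]\times[n]$. The procedure $\mathrm{Pass}(W,D)$ repeats the following $R=\lceil|W|n/g^2\rceil$ times, independently:

> Fill $g$ free query positions with independent uniform elements of $W$. Fill $g$ free key positions with independent uniform elements of $[n]$. Add the queries and keys of $D$, and run $\mathcal F$ on this batch.

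A pass takes time $\tilde O(|W|\,n\,\Delta^2M^{-\varepsilon})$. For $i\in W$, let $\theta_i(D)$ be the probability that it solves $i$. For fixed $W$, this is a deterministic function of $i$ and $D$, and it is zero unless $i$ is matchable.

**Lemma 3.5 (Decoys).** *Let $\nu$ be any distribution on pairs $(i,j)$ such that $i\in W$ and $j$ is a partner of $i$. If $(i,j)$ and the entries of $D$ are drawn independently from $\nu$, then $\mathbb E\,\theta_i(D)\ge\kappa$.*

*Proof.* A *slot* consists of one of the $R$ batches, a free query position in it, and a free key position in it. The slot is *hit* if these positions hold $i$ and $j$. Let $Y$ count the hit slots, and let $X\le Y$ count the hit slots whose query position is solved by $\mathcal F$. Put

$$\lambda=\mathbb EY=\frac{Rg^2}{|W|n}\ge1 .$$

Condition on a particular slot being hit. This event has probability $1/(|W|n)$ for every value of $(i,j)$ and $D$, so their distribution is unchanged. The batch now consists of $M-g+1$ independent pairs from $\nu$, together with $g-1$ queries and $g-1$ keys that are independent of those pairs.

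Fewer than $g$ query positions lack a partner, so Lemma 3.4 applies. Among the positions belonging to the pairs from $\nu$, at least $M/(2s)-g\ge M/(3s)$ are solved in expectation. These pairs are exchangeable and $\mathcal F$ is symmetric, so each is solved with probability at least $1/(3s)$. This includes the pair in our slot. Hence $\mathbb EX\ge\lambda/(3s)$.

Two slots that share no position are hit independently. Counting identical slots and slots that share one position separately gives

$$\mathbb EX^2\le\mathbb EY^2\le\lambda^2+\lambda\Big(1+\frac gn+\frac g{|W|}\Big)\le4\lambda^2 .$$

By Cauchy–Schwarz, $\mathbb E\,\theta_i(D)\ge\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2\ge\kappa$. ∎

We would like $\nu$ to be uniform over the unsolved matchable queries, but sampling those by brute force is too slow. Instead we take whichever pairs a recursive call returns.

*Proof of Theorem 3.3.* For every integer $t\ge0$ with $\Delta^t\le n$, we construct a procedure $\mathrm{Solve}_t$. Given a set $W$ of queries, it solves all but $\Delta^t$ of the matchable ones with high probability, in time

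$$\tilde O\big(|W|\,n\,\Delta^{4-t\varepsilon}\big).\tag{1}$$

For $t\le4$, use brute force. For $t\ge5$, put $M=\Delta^{t-2}$, $g=\Delta^{t-3}$ and $p=8/\Delta$. Perform $\lceil\log^2n\rceil$ rounds as follows, stopping early if $|W|\le\Delta^t$.

1. Put each element of $W$ into a sample $S$ independently with probability $p$. If $|S|>2p|W|$, skip the round.
2. Run $\mathrm{Solve}_{t-1}(S)$. Let $F\subseteq S$ be the solved queries, each with one recorded partner. If $F$ is empty, skip the round.
3. Draw the entries of $D$ independently and uniformly from these $|F|$ pairs.
4. Run $\mathrm{Pass}(W,D)$ with fresh randomness. Then remove the solved queries from $W$.

**Running time.** The pass costs $\tilde O(|W|n\Delta^{2-(t-2)\varepsilon})$. The recursive call costs $\tilde O((|W|/\Delta)\,n\,\Delta^{4-(t-1)\varepsilon})$. Since $\varepsilon\le1$, both are within (1), as is the $\tilde O(|W|)$ cost of sampling. The recursion has depth at most $1/\eta$, so the logarithmic factors multiply to a fixed power of $\log n$.

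**The decoys work on the sample.** Fix $W$ at the start of a round. Let $U$ be its set of matchable queries, and suppose $u=|U|>\Delta^t$. Then $pu>8\Delta^{t-1}$.

With probability $1-o(1)$, we have $|S|\le2p|W|$ and $|S\cap U|\ge pu/2$, and the recursive call succeeds. In that case

$$|F|\ge pu/2-\Delta^{t-1}\ge pu/4 .$$

Condition on $S$ and on the output of the recursive call. By Lemma 3.5, the quantity $|F|^{-1}\sum_{i\in F}\theta_i(D)\in[0,1]$ has mean at least $\kappa$ over the choice of $D$. It is therefore at least $\kappa/2$ with probability at least $\kappa/2$. Overall, with probability at least $\kappa/2-o(1)$,

$$\sum_{i\in S}\theta_i(D)\ge\kappa pu/8.\tag{2}$$

**The decoys work outside the sample.** Call a decoy list $D'$ *weak* if $\sum_{i\in U}\theta_i(D')<\kappa u/16$. This notion does not depend on $S$.

For a fixed weak $D'$, the sum $\sum_{i\in S}\theta_i(D')$ is a sum of independent $[0,1]$-valued variables with mean below $\kappa pu/16$. It satisfies (2) with probability at most

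$$\exp(-\kappa pu/48)\le\exp(-\kappa\Delta^{t-1}/6).$$

There are at most $n^{2M}=\exp(2\Delta^{t-2}\ln n)$ decoy lists. Since $\Delta/\ln n\to\infty$, with probability $1-o(1)$ no weak list satisfies (2). So with probability at least $\kappa/3$, the round reaches step 4 with a list that is not weak. The pass then solves at least $\kappa u/16$ queries of $U$ in expectation.

**Conclusion.** Let $Z=|U|$ if $|U|>\Delta^t$, and $Z=0$ otherwise. Each round multiplies $\mathbb EZ$ by at most $1-\kappa^2/48$. After the last round, $\Pr[Z>0]\le n^{-\omega(1)}$. This completes the induction.

Given $K\ge1$, run $\mathrm{Solve}_t([n])$ for the largest $t$ with $\Delta^t\le K$. By (1), the time is $\tilde O(n^2\Delta^5/K^\varepsilon)$. Since $\eta$ was arbitrary, the theorem follows. ∎

### 3.3 From FindOV to Exact Similarity

**Lemma 3.6.** *Suppose FindOV is $\varepsilon$-correctable. Then so is the problem of finding, for each $i$, an index $j$ that maximizes $\langle q_i,k_j\rangle$, where the vectors have dimension $O(\log n)$ and integer entries bounded by a constant. So are exact AllMSD, exact AllLSD, and their monochromatic versions.*

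*Proof.* We use the block encoding of [CW19]. Let $A$ bound the entries, and cut the coordinates into blocks of constant length $b$. The *profile* of a pair is its sequence of blockwise inner products. There are $(2bA^2+1)^{O(\log n)/b}\le n^\eta$ profiles when $b$ is large enough.

For each profile $\pi$, build an instance with one coordinate for each block $t$ and each $w\in\{-A,\dots,A\}^b$. A query has a 1 in this coordinate if its $t$-th block equals $w$. A key has a 1 there if the inner product of its $t$-th block with $w$ differs from $\pi_t$. The dimension is $O(\log n)$, and the partners are exactly the pairs with profile $\pi$.

Solve each instance with $K/n^\eta$ errors, and keep the best key returned for each query. At most $K$ queries miss their optimum. The time is $O(n^{2+3\eta}/K^\varepsilon)$, and $\eta$ is arbitrary.

For cosine similarity, treat each of the $O(\log n)$ possible key sizes separately, negating the queries for AllLSD. For a monochromatic input, split the list according to each bit of the index, and use each part in turn as the keys. Every pair of distinct documents is separated by some split. Pad short lists with repetitions. These steps create only $\mathrm{polylog}(n)$ subproblems, among which we divide the error budget. ∎

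### 3.4 Proofs of the Main Results

*Proof of Theorem 1.2.* By Lemma 3.2 and Theorem 3.3, FindOV is $\varepsilon'$-correctable for every $0<\varepsilon'<\varepsilon$. Since $K^{\varepsilon-\varepsilon'}\le n^{\varepsilon-\varepsilon'}$, it is $\varepsilon$-correctable. Apply Lemma 3.6 for the similarity tasks and Appendix A.2 for ATT. ∎

*Proof of Corollaries 1.3 and 1.4.* Given speedup $\varepsilon$ for one task, take $K=n^{1-\eta}$ in Theorem 1.2. Every task is then solved on a $1-o(1)$ fraction of rows in time $O(n^{2-\varepsilon+2\eta})$. After clipping the estimates for ATT to $[-1,1]$, all scores are $\Omega(n)$. So every task has speedup $\varepsilon-2\eta$, which proves Corollary 1.3.

If the first case of Corollary 1.4 fails, take $K=n^\delta$ and $\eta=\delta\varepsilon/2$ to obtain the second. Conversely, the second case with $\delta=1/2$ is itself a speedup. ∎

The following consequences are evidence for the first case. The link to Hitting Set follows Rohatgi [Roh19].

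**Proposition 3.7.** *In the second case of Corollary 1.4, both of the following can be done in truly subquadratic time, with an exponent independent of $c$.*

1. *Decide whether all queries are matchable.*
2. *Let $\nu$ be a distribution on orthogonal pairs that can be sampled in time $O(n)$. An arbitrary instance is fixed, and then a pair from $\nu$ is inserted into it. Solve the inserted query with probability $1-o(1)$.*

*Proof.* In this case FindOV is $\varepsilon$-correctable for some $\varepsilon>0$. For item 1, run it with $K=\sqrt n$. If more than $\sqrt n$ queries remain unsolved, some query is unmatchable. Otherwise, finish by brute force.

For item 2, insert $\lceil\sqrt n\rceil$ further pairs from $\nu$, shuffle both lists, and take $K=n^{1/4}$. The inserted pairs are exchangeable, so the original one is missed with probability $O(n^{-1/4})$. ∎

## 4 Representational Strength of Transformers

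A small change to the constructions of [AY25] makes an attention head return the best match for each query. The entries here are not restricted to the range used in ATT.

**Proposition 4.1.** *One attention head of dimension $\ell+1$, with position-dependent maps applied to each document and with its output rounded, solves exact AllMSD or exact AllLSD without errors. Masking the diagonal gives the monochromatic versions.*

*Proof.* Put $\Lambda=12n\ell^3\ln n$ and

$$q_i=\Lambda\Big(\frac{a_i}{\|a_i\|},\,1\Big),\qquad k_j=\Big(\pm\frac{b_j}{\|b_j\|},\,\frac j{4n\ell^3}\Big),\qquad v_j=j,$$

with the plus sign for AllMSD. For a fixed query, distinct squared cosines differ by at least $\ell^{-3}$, so distinct cosines differ by at least $1/(2\ell^3)$. The last coordinate therefore only breaks ties. Some optimal key $j^*$ leads every other key by at least $3\ln n$, and so $|y_i-j^*|\le n^2\cdot n^{-3}<1/2$. ∎

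## A Reductions for Attention

Both reductions use independent exponential variables $\xi_j$ of mean 1. The variables $-\ln\xi_j$ have bounded density and are used only in roundings and comparisons. Hence $O(\log n)$ bits of precision reproduce all these decisions with high probability.

### A.1 Proof of Lemma 3.2 for ATT

Apply Lemma 2.4 with $\Gamma=100$. Repeat keys until their number is a power of two, $N=2^m\le2nL$. Rename them $z_j$, with $j\in\mathbb F_2^m$, and let $x_1,\dots,x_N$ encode the given list of queries. Call $j$ *valid* for row $i$ if $z_j$ comes from a partner of that query.

Suppose the ATT algorithm has time $T\ge N$ and score $G=N^{\Omega(1)}$ on inputs of size $N$. We find valid keys for $\Omega(G/\log N)$ rows in expectation, in expected time $\tilde O(T)$. This is what Lemma 3.1 requires.

**Making the output large.** Let $h_j=\lfloor-50\ln\xi_j\rfloor$ and $H=\lceil150\ln N\rceil$. With probability $1-o(1)$, all $|h_j|\le H$; otherwise we abandon this call. Append $2H$ coordinates that are all 1 in every query and hold $H+h_j$ in unary in key $j$. We obtain binary vectors of dimension $O(\log N)$ with inner products $|x_i\cap z_j|+H+h_j$.

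Every row has a key with intersection $I$. When item 3 of Lemma 2.4 holds, every invalid key trails it by at least $0.99I-2H\ge2\ln N$. So the invalid keys have total attention weight at most $1/N$ in each row.

Fix a row $i$. The variables $\tau_j=\xi_j/\lambda_j$, where $\lambda_j=e^{|x_i\cap z_j|/50}$, are independent exponentials with rates $\lambda_j$. Without rounding, the attention weights would be proportional to $\tau_j^{-50}$.

Condition on the minimum $\tau$ of these variables and on the index that attains it. Every other $\tau_j$ then has density at most $\lambda_j$ on $(\tau,\infty)$, so $(\tau/\tau_j)^{50}$ has conditional mean at most $\lambda_j\tau/49$. We have $\mathbb E\tau=1/\sum_j\lambda_j$, and rounding changes ratios of weights by a factor of at most $e$. Therefore

$$\mathbb E\big[1-\max_jp_{ij}\big]\le e/49<1/16 .$$

By Markov's inequality, with probability at least $1/2$ the average of $1-\max_jp_{ij}$ over the rows is at most $1/8$. For values in $\{\pm1\}$,

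$$y_i^2\ge2|y_i|-1\ge1-4\big(1-\max_jp_{ij}\big).$$

So in that event $\|y\|^2\ge N/2$ for *every* choice of signs. All these good events hold together with probability at least $1/3$, and we condition on such a choice of queries and keys.

**The score forces correlation with valid keys.** For $r\in\mathbb F_2^m$, use the values $v_j=\chi_r(j)=(-1)^{\langle r,j\rangle}$. Let $\hat y(r)$ be the algorithm's output clipped to $[-1,1]$; clipping cannot increase the error. Taking expectations over uniform $r$ and the algorithm's coins, define

$$\phi_{ij}=\mathbb E[\hat y_i(r)\chi_r(j)],\qquad\sigma_i^2=\mathbb E[\hat y_i(r)^2],\qquad\phi_i=\max_{j\text{ valid}}|\phi_{ij}|,\qquad\rho_i=\phi_i^2/\sigma_i^2 .$$

Set $\rho_i=0$ if $\sigma_i=0$. By Cauchy–Schwarz, $\rho_i\le1$. The score guarantee gives

$$G\le\sum_i\Big(2\sum_jp_{ij}\phi_{ij}-\sigma_i^2\Big)\le2+\sum_i(2\phi_i-\sigma_i^2)\le2+\sum_i\rho_i .$$

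So the rows with $\rho_i\ge1/N$ have total $\rho_i$ at least $G-3$.

**Decoding.** We run the Goldreich–Levin decoder on all rows at once, with a random number of samples. Choose $b\in\{1,\dots,2m\}$ with $\Pr[b\ge t]=2^{1-t}$, so that $\mathbb E2^b=O(m)$. Draw independent uniform $r_1,\dots,r_b\in\mathbb F_2^m$. The vectors $r^w=\sum_tw_tr_t$, for nonzero $w\in\mathbb F_2^b$, are uniform and pairwise independent.

Let $e_1,\dots,e_m$ be the standard basis. For each nonzero $w$ and each $f\in\{0,e_1,\dots,e_m\}$, compute $\hat y(r^w+f)$ with fresh coins. Using the fast Walsh–Hadamard transform, compute

$$\Phi_{i,f}(\omega)=\sum_{w\ne0}\hat y_i(r^w+f)\,(-1)^{\langle w,\omega\rangle}\qquad\text{for all }i,\ f\text{ and }\omega\in\mathbb F_2^b .$$

For each $i$ and $\omega$, form the candidate whose $t$-th bit is 1 exactly when $\Phi_{i,e_t}(\omega)$ and $\Phi_{i,0}(\omega)$ have different signs. Test whether it is valid. The expected total time is $\tilde O(T)$.

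Fix a row with $\rho_i\ge1/N$ and a valid $j$ that attains $\phi_i$. For $\omega=(\langle r_t,j\rangle)_{t\le b}$, the summands of $\Phi_{i,f}(\omega)$ equal $\hat y_i(r^w+f)\chi_{r^w}(j)$. They are pairwise independent, with mean $\phi_{ij}\chi_f(j)$ and variance at most $\sigma_i^2$. By Chebyshev's inequality, the sum fails to have the sign of its mean with probability at most $1/((2^b-1)\rho_i)$.

If $2^b\ge4(m+1)/\rho_i$, all $m+1$ signs are right with probability at least $1/2$, and then the candidate is $j$. This threshold is at most $N^2$, so $2^b$ reaches it with probability at least $\rho_i/(4(m+1))$. Summing over rows and removing the conditioning, we solve at least $(G-3)/(24(m+1))$ rows in expectation. ∎

### A.2 Proof of Theorem 1.2 for ATT

Assume FindOV is $\varepsilon$-correctable, and put $\zeta=\eta/11$. In one *trial*, draw the variables $\xi_j$ and let $j_i$ maximize the perturbed inner product $\langle q_i,k_j\rangle-\ln\xi_j$. Equivalently, $j_i$ minimizes $\xi_j/p_{ij}$, so $\Pr[j_i=j]=p_{ij}$.

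By Hoeffding's inequality, the average of $v_{j_i}$ over $\lceil n^{2\zeta}\log^2n\rceil$ trials is within $n^{-\zeta}$ of $y_i$ for all $i$, with high probability. It remains to find the indices $j_i$.

**Approximate maximization.** Round the entries of $q_i$ and $k_j$ to multiples of $1/A$, and round each $-\ln\xi_j$ to an integer. For a large enough constant $A$, every perturbed inner product changes by at most $(\zeta/2)\ln n$. With high probability the rounded offsets have magnitude $O(\log n)$, so they can be spread over $O(\log n)$ extra coordinates.

After scaling by $A$, Lemma 3.6 applies to any nonempty subset of the keys, padded with repetitions. Except on the rows where it errs, it returns a key within $\zeta\ln n$ of the best key in that subset.

**Few keys are nearly best.** Call a key *close* for row $i$ if its perturbed inner product is within $\zeta\ln n$ of that of $j_i$. The minimum of $\xi_j/p_{ij}$ over $j$ is exponential with mean 1, so it is at most $\ln^2n$ with high probability. Every close key then satisfies $\xi_j\le p_{ij}n^\zeta\ln^2n$.

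These events are independent over $j$, and their probabilities sum to at most $n^\zeta\ln^2n$. So with high probability every row has at most $n^{2\zeta}$ close keys.

**Isolation.** Draw $\lceil n^{2\zeta}\log^2n\rceil$ subsets, each containing every key independently with probability $n^{-2\zeta}$. A given subset contains $j_i$ and no other close key with probability at least $n^{-2\zeta}/4$. So with high probability every row has such a subset, and approximate maximization on it returns $j_i$ unless it errs on that row. For each row, keep the returned key with the largest unrounded perturbed inner product.

Over all trials we make $\tilde O(n^{4\zeta})$ calls to Lemma 3.6. Allow each call $K/n^{5\zeta}$ errors, at a cost of $O(n^{2+6\zeta}/K^\varepsilon)$. At most $K$ rows are affected by any error, and the total time is $O(n^{2+11\zeta}/K^\varepsilon)$. ∎

## B Proof of Theorem 1.5

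We build one list in which the keys are few and the queries are dissimilar to each other.

Given a TotalOV instance, apply Lemma 2.4 with $\Gamma=2\gamma$, and put $N=\lceil(2nL)^{1/(1-\alpha)}\rceil\le n^2$. Take the $nL\le N^{1-\alpha}/2$ key documents and any list of $N-nL\ge N/2$ query documents.

Fix an integer constant $P>9\gamma^2B$, and add $PI$ blocks of $P$ new words to the vocabulary. Each query position receives one independent uniform word from every block, so its document has size $(P+1)I$. Two positions share more than $2I$ new words with probability at most $e^{-I/3}\le n^{-8}$. So with probability $1-o(1)$, all of the following hold.

- Every query has a key of cosine $((P+1)B)^{-1/2}$.
- Keys from non-partners have at most $1/(2\gamma)$ times this cosine.
- Any two queries have cosine at most $3/(P+1)<\gamma^{-1}((P+1)B)^{-1/2}$.

A correct answer at a query position therefore reveals a partner. The key positions account for at most half of the score, so $\Omega(N^{1-\alpha})$ query positions are solved in expectation.

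For monochromatic $\gamma$-AllLSD, take $L=1$ and use the documents $(a_i,1,0)$ and $(b_j,0,1)$. No two queries are orthogonal, so the same count applies.

By Lemma 3.1, TotalOV can be solved in time

$$\tilde O\big(N^{2-\varepsilon+\alpha}\big)=\tilde O\Big(n^{(1+\eta)\frac{2-\varepsilon+\alpha}{1-\alpha}}\Big).$$

Since $3\alpha<\varepsilon$, the exponent is below 2 for small $\eta$, and it does not depend on $c$. Theorem 3.3, Lemma 3.6 and Appendix A.2 now give the second case of Corollary 1.4. ∎
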